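# The Exponent 3/2 for Permanent Dominating Sets of Nodes Moving with Constant Velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permanent dominating set of a temporal graph is a fixed set of nodes that dominates every snapshot. We ask how much larger it must be than a dominating set that is allowed to change with time. We consider nodes that have a common transmission range and move with constant velocities in a Euclidean space of fixed dimension. If the domination number of the snapshots is $k$ on average over time, we show that there is a permanent dominating set of size $O(k^{3/2+\varepsilon})$ for every $\varepsilon>0$, and that a greedy algorithm finds one. The bound does not depend on the number of nodes, their speeds, or the length of the time interval. The best earlier bound known to us is $O(k^2)$. A construction of Pohoata shows that the exponent $3/2$ cannot be lowered, even on a line. Our upper bound uses an incidence theorem of Cohen, Pohoata and Zakharov and the three-dimensional Kakeya estimate of Wang and Zahl.

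**Keywords:** Permanent dominating set · Evolving dominating set · Temporal graph · Moving points · Kakeya estimates

## 1 Introduction

In a network of vehicles or drones, links appear and disappear as the nodes move. When the motion is known in advance, the network can be described by a sequence of static graphs on one node set, called its *snapshots*. A node together with a time is called an *instance* of that node.

A dominating set provides relays from which every node can be reached in one hop. Casteigts and Flocchini [3] distinguish several versions of this notion for dynamic networks. An *evolving dominating set* uses a separate dominating set for each snapshot. A *permanent dominating set* is a single set that dominates all snapshots, so the relays never have to be replaced. Mandal and Gupta [12] gave a greedy algorithm, *GreedyPDS*, that approximates the smallest permanent dominating set within a logarithmic factor.

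An approximation ratio does not tell us whether a small permanent dominating set exists. Under arbitrary motion it need not. Suppose that $n$ nodes are parked at one place and travel, one at a time, to a distant place. Three nodes dominate each snapshot. However, every node is isolated during its journey, so the only permanent dominating set is the whole network.

In this paper, we determine the cost of permanence, up to an arbitrarily small loss in the exponent, for nodes that move with constant velocities in $\mathbb R^d$ and have a common range. Let $d$ and $\varepsilon>0$ be fixed, and let $k$ be the time average of the domination number.

- Every such network has a permanent dominating set of size $O(k^{3/2+\varepsilon})$, and one can be found in polynomial time (Theorem 4).
- For every large $k$, there is such a network on a line in which every snapshot is dominated by $k$ nodes, but every permanent dominating set has $\Omega(k^{3/2-\varepsilon})$ nodes (Theorem 1).

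Both statements also hold for equally spaced discrete timesteps, provided that no node moves farther than the range in one step (Corollary 1).

The upper bound is our contribution. The lower bound is a construction of Pohoata [13], read in terms of moving nodes. For the upper bound, we first show that the output of the greedy algorithm is controlled by *lonely sets*, in which each node is at some time isolated from all the others. We then prove that $N$ lonely nodes occupy on average at least $N^{2/3-o(1)}$ unit cells of space. This holds in every fixed dimension, although the Kakeya estimate we use concerns only motion in a plane.

Section 2 reviews earlier work and Sect. 3 fixes the model. Section 4 gives the lower bound and the algorithm. Section 5 bounds the size of lonely sets and completes the analysis. Section 6 closes with some open questions.

## 2 Related Works

Mandal and Gupta [12] study permanent domination in general evolving graphs, and use the number of isolated nodes as a lower bound in their experiments. Casteigts [2, Open question 1] asks for a systematic study of the relations between the temporal, evolving and permanent versions of covering problems. Our results give the worst-case exponent relating the last two for domination under constant velocities.

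Gao et al. [6] and Hershberger [9] maintain small sets of centres for moving points by changing the centres over time. De Carufel et al. [5] study fixed subsets of moving points that are $\varepsilon$-nets at all times. Such a net meets all heavily populated ranges, whereas a dominating set must also serve nodes with few neighbours.

The closest work on moving points is that of Har-Peled [7]. He partitions points with motion of degree $\mu$ into $k^{\mu+1}$ fixed clusters that compete with the optimal $k$-centre clustering at every time. For constant velocities, his approach gives a permanent dominating set of size $O(k^2)$. His guarantee is stronger in two ways: the radius adapts to the time, and a node never changes its cluster. The second requirement forces a quadratic bound. Indeed, take one node moving from $3i$ to $3j$ for all $1\le i,j\le k$. Every snapshot is dominated by $O(k)$ nodes, but any two nodes are at some time at distance at least 3. Our saving comes from letting a node use different relays at different times.

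Cohen, Pohoata and Zakharov [4] proved a theorem on points and lines in the course of their work on Heilbronn's triangle problem. In our terms, it says that an interval of length $k$ holds at most $k^{3/2+o(1)}$ lonely nodes. Following work of Hunter, Pohoata, Verstraete and Zhang [10], Pohoata [13] showed that this exponent is sharp. Our Theorem 3 replaces the length of the interval by the space actually occupied, and keeps the same exponent in all fixed dimensions.

Several ideas in the proof have earlier sources. Lemma 1 is a form of the bound on fractional domination in digraphs by Harutyunyan et al. [8]; related arguments appear in [4, Corollary 1.3] and [11]. Lemma 5 adapts Wolff's hairbrush and plate arguments [15,16]. Lemma 6 uses the extraction of densest convex sets from [14] and a broad–narrow case distinction in the style of Bourgain and Guth [1].

## 3 System Model and Assumptions

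A *trajectory* is a map $p(t)=a_p+tb_p$ from $[0,1]$ to $\mathbb R^d$, with *velocity* $b_p$. A *linear mobile network* $G$ is a nonempty set $V$ of $n$ nodes, each with a trajectory. In the snapshot $G_t$, distinct nodes $p,q$ are adjacent if $|p(t)-q(t)|\le1$. Any common range and any bounded time interval can be scaled to this form. Speeds are unrestricted.

Each edge is present during a single time interval. Keeping one snapshot at each endpoint of these intervals, and one in each gap that the endpoints leave in $[0,1]$, represents all snapshots by an evolving graph with $O(n^2)$ timesteps.

A node $q$ *dominates* the instance $(p,t)$ if $q=p$ or $q$ is adjacent to $p$ in $G_t$. A permanent dominating set dominates all instances. With $\gamma$ denoting the domination number, we put

$$k(G)=\int_0^1\gamma(G_t)\,dt .$$

This is the average size of an optimal evolving dominating set. Every permanent dominating set has at least $k(G)$ nodes.

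We write $\|p-q\|=\max_{0\le t\le 1}|p(t)-q(t)|$. By convexity, the maximum is attained at $t=0$ or $t=1$. For a unit vector $u$, we write $|x|_u$ for the distance from $x$ to the line $\mathbb Ru$. The dimension $d$ is fixed, and implied constants may depend on $d$ and $\varepsilon$. Running times count operations on real numbers, including square roots.

## 4 Finding Permanent Dominating Set for Linear Mobile Networks

We begin with the limit on what any algorithm can achieve. The proof is the trace-zero construction of Pohoata [13], included for completeness.

**Theorem 1.** *For every $\varepsilon>0$ and all sufficiently large $k$, there is a linear mobile network on a line with $\Omega(k^{3/2-\varepsilon})$ nodes such that $\gamma(G_t)\le k$ for all $t$, and every node is at some time at distance at least 3 from all others. Its only permanent dominating set is the whole node set.*

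*Proof.* Fix a totally real number field $\mathbb K\subset\mathbb R$ of degree $r\ge\max(2,1/\varepsilon)$. Define $X$ by $5(6X^2)^r=k$. Take one node for each pair $(w,a)$ of algebraic integers of $\mathbb K$ such that

- all conjugates of $w$ have absolute value at most $X$, and
- $a$ has trace zero and all its conjugates have absolute value at most $X^2$.

The integers of $\mathbb K$ form a lattice of rank $r$, and those of trace zero form a lattice of rank $r-1$. Hence the number of nodes is $\Omega(X^{r}X^{2r-2})=\Omega(k^{3/2-1/r})$.

Use the time interval $[-X,X]$ and put $\Lambda=3(6X^2)^{r-1}$. At time $t$, node $(w,a)$ is at position $\Lambda(2wt-w^2+a)$. All positions have absolute value at most $4\Lambda X^2=2(6X^2)^r$. Choosing one node from each occupied unit interval shows that $\gamma(G_t)\le k$.

At time $t=w$, the distance from $(w,a)$ to another node $(w',a')$ is $\Lambda|\xi|$, where

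$$\xi=(w-w')^2+a-a'.$$

If $w\ne w'$, the trace of $\xi$ is a sum of squares of nonzero real numbers. If $w=w'$, then $\xi=a-a'\neq0$. So $\xi$ is a nonzero algebraic integer, and the product of its conjugates has absolute value at least 1. Each conjugate has absolute value at most $6X^2$. Hence $|\xi|\ge(6X^2)^{-(r-1)}$, and the distance is at least 3. □

The obstruction in this example consists of isolated nodes. The following definition allows them to occur in any induced subnetwork.

**Definition 1.** ***Lonely set:*** *A set $F$ of nodes of a temporal graph $G$ is lonely if every $p\in F$ has a time $t_p$ at which it has no neighbour in $F$. The largest size of a lonely set is denoted by $\iota(G)$.*

The algorithm *GreedyPDS* [12] first selects every node that is isolated at some timestep. It then repeatedly selects a node that dominates the largest number of undominated instances.

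**Lemma 1.** *On any evolving graph $G$ with $n$ nodes and $\tau$ timesteps, GreedyPDS selects $O(\iota(G)\log(2n\tau))$ nodes.*

*Proof.* The nodes selected in the first phase form a lonely set, so there are at most $\iota(G)$ of them.

Consider a later round. Let $U$ be the set of undominated instances, and let $s$ be the largest number of them dominated by one node. Join two distinct instances of $U$ if the node of one dominates the other. This graph has at most $(s-1)|U|$ edges. By Turán's theorem it has an independent set of size at least $|U|/(2s-1)$. The instances in this set belong to distinct nodes, and their times show that these nodes form a lonely set. Therefore $s\ge|U|/(2\iota(G))$.

Each round thus multiplies $|U|$ by at most $1-1/(2\iota(G))$. Initially $|U|\le n\tau$, so there are at most $2\iota(G)\ln(n\tau)+1$ such rounds. □

To remove the dependence on $n$ and $\tau$, we first discard nodes whose trajectories almost coincide with that of a retained node.

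**Algorithm 1.** MobilePDS($G$)

Input: A linear mobile network $G$ with node set $V$.
Output: A permanent dominating set $D$.

```
1: V' := ∅
2: for all p ∈ V do
3:     if ‖p − q‖ > 1/2 for all q ∈ V' then add p to V'
4: end for
5: G' := the evolving graph on V' with transmission range 1/2
6: D := GreedyPDS(G')
7: return D
```

**Theorem 2.** *Let $k=k(G)$. MobilePDS computes a permanent dominating set of $G$ of size $O(\iota(G')\log(2k))$ in $O(nk^2)+k^{O(1)}$ time.*

*Proof.* At any time, every node is within distance $1/2$ of a node of $V'$, which is within distance $1/2$ of a node of $D$. So $D$ is a permanent dominating set.

The times with $\gamma(G_t)\le2k$ have measure at least $1/2$. Choose two of them that are at least $1/3$ apart. At each of these times, partition the nodes into $O(k)$ groups of diameter at most $1/20$. If $p$ and $q$ share a group at both times, then $|b_p-b_q|\le 6/20$, and so $\|p-q\|\le7/20$. Hence $|V'|=O(k^2)$, and $G'$ has $O(k^4)$ timesteps. The running time follows, and Lemma 1 gives the size bound. □

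## 5 Bounding the Size of Lonely Sets

We may assume that $d\ge2$, since a line can be placed in a plane. Partition $\mathbb R^d$ into a grid of half-open cubes of diameter 1, called *cells*. A *site* is a pair $(t,C)$ of a time and a cell. Node $p$ is *at* this site if $p(t)\in C$. The measure of a set $Y$ of sites is

$$|Y|=\int_0^1\#\{C:(t,C)\in Y\}\,dt .$$

For a set $F$ of nodes, $\operatorname{vol}(F)$ is the measure of the set of sites occupied by $F$. A set of instances is measured by adding up its total time over all nodes. All sets of times that arise are finite unions of intervals and points.

Our aim is to bound the size of a lonely set $F$ by roughly $\operatorname{vol}(F)^{3/2}$. We use two known results.

**Theorem A** (Cohen, Pohoata and Zakharov [4, Corollary 1.2]). *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $m\ge2$, let $x_1,\dots,x_m\in[0,1]^2$, and let $\ell_i$ be a line through $x_i$ for each $i$. Then $\operatorname{dist}(x_i,\ell_j)\le Cm^{-2/3+\varepsilon}$ for some $i\ne j$.*

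A *$\delta$-tube* is the $\delta$-neighbourhood of a unit segment in $\mathbb R^3$. We write $|T|$ for its volume. Two $\delta$-tubes are *essentially distinct* if their intersection has volume at most $|T|/2$.

**Theorem B** (Wang and Zahl [14, Corollary 1.10]). *For every $\varepsilon>0$ there is $\kappa$ such that the following holds for all sufficiently small $\delta$. Let $\mathbb T$ be a set of essentially distinct $\delta$-tubes in the unit ball of $\mathbb R^3$, such that every convex set $W$ contains at most $m|W|/|T|$ of them. If $S(T)\subseteq T$ is measurable and $|S(T)|\ge\lambda|T|$ for each $T\in\mathbb T$, then*

$$\Big|\bigcup_{T\in\mathbb T}S(T)\Big|\ge\delta^\varepsilon\lambda^\kappa m^{-1}(\#\mathbb T)|T| .$$

### 5.1 Nodes Near a Plane or a Line

Fix $M\ge2$. A set of nodes is *admissible* if it is nonempty and lonely, has at most $M$ nodes, and satisfies $\|p-q\|\le M$ for all its pairs. Distinct nodes of such a set satisfy $\|p-q\|>1$. Nonempty subsets of an admissible set are admissible.

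We write $X\lesssim X'$ if, for every $\varepsilon>0$, we have $X\le CM^\varepsilon X'$ with $C$ depending only on $\varepsilon$, $d$, and the parameters $\lambda$ and $\rho$ where these occur. Constants in $O(\cdot)$ may also depend on $\lambda$ and $\rho$.

**Definition 2.** ***Plates and cylinders:*** *Let $c$ be a trajectory.*

- *For $1\le g\le h$ and orthonormal vectors $u_1,u_2$, the $(g,h)$-plate with centre $c$ and axes $u_1,u_2$ consists of the trajectories $p$ such that, for all $t$, the vector $x=p(t)-c(t)$ satisfies*
$$|\langle x,u_1\rangle|\le h,\qquad|\langle x,u_2\rangle|\le g,\qquad\operatorname{dist}(x,\operatorname{span}(u_1,u_2))\le1 .$$
- *For $1\le A\le B$ and a unit vector $u$, the $(A,B)$-cylinder with centre $c$ and axis $u$ consists of the trajectories $p$ such that, for all $t$,*
$$|p(t)-c(t)|\le B,\qquad|p(t)-c(t)|_u\le A .$$

*A set of nodes is $\Delta$-sparse if, for all $g,h$, every $(g,h)$-plate contains at most $\Delta gh$ of them.*

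**Definition 3.** ***Configuration:*** *For $0<\lambda\le1$, a $\lambda$-configuration is a pair $(H,Y)$, where $H$ is admissible and $Y$ is a set of sites of finite measure at which every node of $H$ spends time at least $\lambda$. Its multiplicity is $\mu(H,Y)=|H|/|Y|$.*

A *moving line* or *moving plane* is a set $c(t)+\Pi$, where $c$ is a trajectory and $\Pi$ is a fixed linear subspace of dimension one or two, respectively.

**Lemma 2.** *A $(g,h)$-plate contains $\lesssim(gh)^{3/2}$ nodes of an admissible set.*

*Proof.* We may assume that $h\le M$, as there are at most $M$ nodes. Subtract the centre of the plate from all trajectories, and put $R=h/g$. Cover the region of space-time allowed by the plate with $O(g^3)$ disjoint blocks. Each block has duration $1/(16g)$, has length $R$ along $u_1$, and projects to a set of diameter at most $1/4$ in $u_1^\perp$. Assign $p$ to the block containing $(t_p,p(t_p))$.

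The component of any velocity in $u_1^\perp$ has length at most $2g+2\le4g$. So for distinct $p,q$ in one block,

$$|p(t_p)-q(t_p)|_{u_1}\le\frac14+\frac{4g}{16g}=\frac12 .$$

Since $|p(t_p)-q(t_p)|>1$, their $u_1$-coordinates at time $t_p$ differ by more than $1/2$.

Keep only time and the $u_1$-coordinate, and scale the block to the unit square. Each of its nodes gives a point of the square and a line through that point with slope at most $1/8$ in absolute value. The point of one node is at vertical distance more than $1/(2R)$, and hence at distance more than $1/(4R)$, from the line of any other. By Theorem A, the block has $\lesssim R^{3/2}$ nodes. The total is $\lesssim g^3R^{3/2}=(gh)^{3/2}$. □

The next lemma expresses Theorem B in our setting.

**Lemma 3.** *Let $(H,Y)$ be a $\lambda$-configuration in which $H$ is $\Delta$-sparse. If all nodes of $H$ always stay within distance $\rho$ of one moving plane, then $|H|\lesssim\Delta|Y|$.*

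*Proof.* Since $\Delta\ge1$ and $|Y|\ge\lambda$, we may assume that $M$ is large. Let $\Pi$ be the subspace of the moving plane and let $\pi$ be the orthogonal projection onto it. Fix $p_0\in H$ and put $\bar p=\pi(p-p_0)$, so that $\|\bar p\|\le M$.

Let $C_0$ be a large absolute constant. If $\|\bar p-\bar q\|\le C_0$, then $\|p-q\|\le C_0+2\rho$. The nodes are 1-separated in a normed space of dimension $2d$, so each $p$ has only $O(1)$ such $q$. After keeping a constant fraction of $H$, we may therefore assume that $\|\bar p-\bar q\|>C_0$ for all $p\ne q$.

Put $\delta=1/(10M)$ and define $\phi(t,x)=((t-\frac12)/2,\ \delta x)$ on $\mathbb R\times\Pi\cong\mathbb R^3$. The image of the graph of $\bar p$ is a segment of length between $1/2$ and 1. Extend it symmetrically to unit length, and let $T_p$ be its $\delta$-neighbourhood. This tube lies in the unit ball, and

$$\{(t,x):0\le t\le1,\ |x-\bar p(t)|\le1\}\subseteq\phi^{-1}(T_p)\subseteq\{(t,x):-1\le t\le2,\ |x-\bar p(t)|\le2\}.$$

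For $p\ne q$, the times in $[-1,2]$ with $|\bar p(t)-\bar q(t)|\le4$ have measure $O(1/C_0)$. So the tubes are essentially distinct if $C_0$ is large enough.

Let $S(T_p)$ be the image under $\phi$ of the points $(t,x)$ such that $p$ is at a site of $Y$ at time $t$ and $|x-\bar p(t)|\le1$. Then $|S(T_p)|\ge\lambda|T|/3$, and the union of these sets has volume $O(\delta^2|Y|)$.

It remains to count the tubes in a convex set $W$, which we may take to be compact. Suppose that $T_{p_1}\subseteq W$, and put

$$S=\{x\in\Pi:(\tfrac12,\ \bar p_1(\tfrac12)+x)\in\phi^{-1}(W)\}.$$

The set $\phi^{-1}(W)$ contains the two cones over this slice with apexes $(0,\bar p_1(0))$ and $(1,\bar p_1(1))$. Hence $S$ has area $O(|W|/\delta^2)$. As a planar convex set, $S$ lies in a rectangle of comparable area. Let its sides be $g\le h$. We have $g\ge2$, because $S$ contains the unit disc about the origin.

Suppose that $T_p\subseteq W$. The midpoint of $(0,\bar p(0))$ and $(1,\bar p_1(1))$ lies in $\phi^{-1}(W)$, so $(\bar p(0)-\bar p_1(0))/2\in S$. In the same way, $(\bar p(1)-\bar p_1(1))/2\in S$. Thus the coordinates of $\pi(p-p_1)$ along the sides of the rectangle are always bounded by $2g$ and $2h$. The component of $p-p_1$ in $\Pi^\perp$ has norm at most $2\rho$. All such $p$ are therefore covered by $O(1)$ plates with parameters $(2g,2h)$, and their number is $O(\Delta gh)=O(\Delta|W|/|T|)$.

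Theorem B with $m=O(\Delta)$ now gives $\delta^2|H|/\Delta\lesssim\delta^2|Y|$. □

**Lemma 4.** *If an admissible set $H$ lies in an $(A,B)$-cylinder, then $|H|\lesssim(AB)^{1/2}\operatorname{vol}(H)$.*

*Proof.* Let $c$ and $u$ be the centre and axis of the cylinder, and put $R=B/A$. Divide $[0,1]$ into $\lceil A\rceil$ equal intervals. Fix one of them, $I$, and consider the nodes with $t_p\in I$. During $I$, the vector $p-c$ changes by at most $2R$ along $u$ and by at most 2 in $u^\perp$.

Take a grid of boxes with side $R$ along $u$ and side 1 in the other directions. Classify these nodes by the box that contains $p-c$ at the start of $I$. Each site with time in $I$ is occupied by $O(1)$ classes.

Rescale $I$ to $[0,1]$. Each class $Z$ is still admissible and stays within distance $O(1)$ of a moving plane. It is covered by $O(1)$ plates with parameters $(O(1),O(R))$, so $|Z|\lesssim R^{3/2}$ by Lemma 2. By the same lemma, the number of nodes of $Z$ in any $(g,h)$-plate is

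$$\lesssim\min(R,gh)^{3/2}\le R^{1/2}gh .$$

Apply Lemma 3 to $Z$ and all the sites it occupies, with $\lambda=1$. In the original time scale this gives

$$|Z|\lesssim R^{1/2}\lceil A\rceil\int_I\#\{\text{cells occupied by }Z\text{ at time }t\}\,dt .$$

Summing over classes and intervals, we get $|H|\lesssim R^{1/2}A\operatorname{vol}(H)$, as required. □

Lemma 3 requires the nodes to remain near a plane. For a line, a single visit is enough.

**Lemma 5.** *Let $(H,Y)$ be a $\lambda$-configuration in which $H$ is $\Delta$-sparse. For any moving line, the number of nodes of $H$ that come within distance 3 of it at some time is $\lesssim\Delta|Y|$.*

*Proof.* Let the line be $c(t)+\mathbb Ru$, and let $P$ be the orthogonal projection onto $u^\perp$. For a node $q$ that is counted, put $f_q=P(q-c)$ and let $w_q$ be the velocity of $f_q$. At some time $|f_q|\le3$.

The nodes with $|w_q|<1$ always stay within distance 4 of the line, so Lemma 3 bounds their number. Split the others according to the power of two $R\ge1$ with $R\le|w_q|<2R$. There are $O(\log M)$ such values, because any two velocities in $H$ differ by at most $2M$. Fix one of them.

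Choose a maximal $(1/R)$-separated set of unit vectors in $u^\perp$. Assign $q$ to a vector $e$ of this set within distance $1/R$ of $w_q/|w_q|$, and let $Z_e$ be the resulting class. Then $|f_q(t)|_e\le5$ for all $t$. So $Z_e$ stays within distance 5 of the moving plane $c(t)+\operatorname{span}(u,e)$.

Let $Y_e$ consist of the sites of $Y$ occupied by some $q\in Z_e$ at a time when $|f_q(t)|>\lambda R/4$. The excluded times have measure at most $\lambda/2$ for each $q$. So $(Z_e,Y_e)$ is a $(\lambda/2)$-configuration whenever $Z_e$ is nonempty, and Lemma 3 gives $|Z_e|\lesssim\Delta|Y_e|$.

We claim that each site $(t,C)$ lies in $O(1)$ of the sets $Y_e$. If $\lambda R<8$, there are only $O(1)$ vectors $e$. Otherwise, fix $x\in C$ and put $f=P(x-c(t))$. If the site lies in $Y_e$, then $|f|\ge\lambda R/8$ and $|f|_e\le6$. So $e$ is within distance $O(1/(\lambda R))$ of $\pm f/|f|$, which leaves $O(1)$ choices. It follows that $\sum_e|Z_e|\lesssim\Delta|Y|$. □

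### 5.2 Nodes in Arbitrary Position

The next lemma is the main step. We group the nodes into dense plates and compare the velocities of nodes that meet. If they meet slowly, or move relative to each other mainly along the axes of their plates, we can pass to a smaller cylinder. Otherwise many nodes cross one plate quickly, and Lemma 5 limits their number.

**Lemma 6.** *Let $(H,Y)$ be a $\lambda$-configuration with $H$ contained in an $(A,B)$-cylinder, and let $K\ge2$. At least one of the following holds.*

(a) *$\mu(H,Y)^2\lesssim K^{3/2}\operatorname{vol}(H)$.*

(b) *There is a $(\lambda/100)$-configuration $(H',Y')$ with $H'\subseteq H$ and $\mu(H,Y)\lesssim\mu(H',Y')$, such that $H'$ lies in an $(A',B')$-cylinder with $A'B'\le2dAB/K$.*

*Proof.* **Grouping into plates.** Among the $(g,h)$-plates with $g$ and $h$ powers of two, choose one that maximises the number of nodes of $H$ in it divided by $gh$. Remove these nodes as one *part*, and repeat with the remaining nodes. The successive ratios are nonincreasing and lie in $[1,M]$.

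For some $\Delta\ge1$, the parts with ratio in $[\Delta,2\Delta)$ have a union $H_1$ of size at least $|H|/(1+\log_2M)$. All of $H_1$ was still present when the first of these parts was chosen. Rounding the parameters of any plate up to powers of two therefore shows that $H_1$ is $8\Delta$-sparse. If a part $Q\subseteq H_1$ came from a $(g,h)$-plate, then its choice and Lemma 2 give

$$|Q|\ge\Delta gh,\qquad\Delta\lesssim(gh)^{1/2}.\tag{1}$$

For $p\in H_1$, let $u(p)$ be the axis $u_1$ of the plate of its part. Put $\mu_1=|H_1|/|Y|$, so that $\mu(H,Y)\lesssim\mu_1$.

**Classifying instances.** From now on we count only nodes of $H_1$. Let $n(y)$ be their number at a site $y$. Call $y\in Y$ *heavy* if $n(y)\ge\lambda\mu_1/2$. The instances at heavy sites have measure at least $\lambda|H_1|/2$.

A heavy site $y$ is *slow* if $B\ge K$ and at least $n(y)/8$ of its nodes have velocities in one ball of radius $B/K$. At each slow site, select one such set of nodes, by a rule that depends only on the nodes present. Call the selected instances *slow*.

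Now let $(p,t)$ be an instance at a heavy site $y$ that is not slow. Call it *flat* if $A\ge K^2$ and at least $3n(y)/4$ of the nodes $q$ at $y$ satisfy

$$|b_q-b_p|_{u(p)}\le A/K^2.\tag{2}$$

Otherwise call it *broad*. For a broad instance, at least $n(y)/8$ nodes $q$ at $y$ satisfy both

$$1+|b_q-b_p|_{u(p)}\ge A/K^2\qquad\text{and}\qquad1+|b_q-b_p|\ge B/K.\tag{3}$$

Indeed, the first inequality fails for fewer than $3n(y)/4$ nodes, and the second for fewer than $n(y)/8$. When $A<K^2$ or $B<K$, the corresponding inequality never fails.

One of the three types of instances has measure at least $\lambda|H_1|/48$. Call the instances of this type *marked*. Let $H_2$ be the set of nodes that are marked for time at least $\lambda/100$. Then

$$|H_2|\ge\Big(\frac1{48}-\frac1{100}\Big)\lambda|H_1|\ge\frac{\lambda|H_1|}{100}.$$

In the first two cases below, we partition $H_2$ into classes with two properties. Each class lies in a cylinder of the size required by (b), and the nodes marked at any one site belong to $O(1)$ classes.

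These properties imply (b). Let $Y_Z$ be the set of sites at which some node of a class $Z$ is marked. Then $(Z,Y_Z)$ is a $(\lambda/100)$-configuration and $\sum_Z|Y_Z|=O(|Y|)$. So some class has multiplicity $\Omega(|H_2|/|Y|)=\Omega(\mu_1)$.

Let $c$ be the centre of the given cylinder.

– ***Case 1: The slow instances are marked.***

Classify $p$ by the cubes of a grid of side $B/K$ that contain $(p-c)(0)$ and $(p-c)(1)$. Each class lies in a cylinder centred at one of its members, with the same axis as before and with $B'=\sqrt d\,B/K$ and $A'=\min(2A,B')$. Two nodes marked at the same site satisfy $\|p-p'\|\le1+2B/K\le3B/K$. Hence only $O(1)$ classes are marked there.

– ***Case 2: The flat instances are marked.***

Put $\theta=A/(KB)$ and fix a maximal $\theta$-separated set of unit vectors. For each $p$, choose $e(p)$ in this set within distance $\theta$ of $u(p)$. For each vector $e$ of the set, fix a grid of side $A/K$ in $e^\perp$. Classify $p$ by $e(p)$ and by the cubes that contain the projections of $(p-c)(0)$ and $(p-c)(1)$ to $e(p)^\perp$. Each class lies in a cylinder with $A'=\sqrt d\,A/K$ and $B'=2\sqrt d\,B$.

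Suppose that $p$ and $p'$ are marked at the same site. At least half of the nodes there satisfy (2) for both $p$ and $p'$. As the site is not slow, two of these nodes, $q$ and $q'$, have $|b_q-b_{q'}|>B/K$. The vector $b_q-b_{q'}$ is within distance $2A/K^2$ of both $\mathbb Ru(p)$ and $\mathbb Ru(p')$. Hence $u(p')$ is within distance $O(\theta)$ of $\pm u(p)$. Given $p$, there are thus $O(1)$ choices for $e(p')$.

The vectors $b_p-b_q$ and $b_q-b_{p'}$ have length at most $4B$. By (2), each is within distance $A/K^2$ of a line through the origin at angle $O(\theta)$ to $\mathbb Re(p')$. Therefore

$$|b_p-b_{p'}|_{e(p')}=O(A/K^2+B\theta)=O(A/K).$$

Since $p$ and $p'$ share a cell at some time and $A/K\ge1$, we get $|p(t)-p'(t)|_{e(p')}=O(A/K)$ for all $t$. So, given $p$, there are $O(1)$ choices for the class of $p'$.

– ***Case 3: The broad instances are marked.***

We prove (a). Some part $Q$ has $|Q\cap H_2|\ge\lambda|Q|/100$. Let its plate have parameters $(g,h)$, centre $c_Q$ and axes $u_1,u_2$. Let $Y_Q$ be the set of sites at which a node of $Q\cap H_2$ is marked. Lemma 3 and (1) give

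$$gh\le|Q|/\Delta\lesssim|Y_Q| .$$

For $q\in H_1$, let $\sigma_q$ be the time that $q$ spends at sites of $Y_Q$. Let $H^*$ be the set of $q\in H_1$ that satisfy (3) with some $p\in Q$, and put $J=\sum_{q\in H^*}\sigma_q$. Every site of $Y_Q$ holds at least $\lambda\mu_1/16$ nodes of $H^*$. Hence

$$\mu_1gh\lesssim J.\tag{4}$$

We next bound $J$ from above. Put $\beta_q=b_q-b_{c_Q}$. When $q$ is at a site of $Y_Q$, the vector $q(t)-c_Q(t)$ is within distance 2 of the rectangle $\{x_1u_1+x_2u_2:|x_1|\le h,\ |x_2|\le g\}$. Let $z$ be either $0$ or $z^*=hu_1+gu_2$. At each such time, $q$ is within distance 3 of one of the $O(g)$ moving lines

$$c_Q(t)+tz+ju_2+\mathbb Ru_1,\qquad j\in\mathbb Z,\quad|j|\le2g+1 .$$

By Lemma 5, applied to $(H_1,Y)$, only $\lesssim\Delta|Y|$ nodes ever come within distance 3 of any one of these lines. The time that $q$ spends this close to one line, multiplied by $|\beta_q-z|_{u_1}$, is at most 6. The same argument applies to $O(h)$ lines parallel to $u_2$. With

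$$s_i(q)=|\beta_q|_{u_i}+|\beta_q-z^*|_{u_i}\qquad(i=1,2),$$

we obtain

$$\sum_{q\in H_1}\sigma_qs_1(q)\lesssim g\Delta|Y|,\qquad\sum_{q\in H_1}\sigma_qs_2(q)\lesssim h\Delta|Y|.\tag{5}$$

The triangle inequality gives $s_1(q)\ge g$ and $s_2(q)\ge h$. Also $|\beta_q|\le s_1(q)+s_2(q)$, because $u_1$ and $u_2$ are orthogonal. Every $p\in Q$ has $u(p)=u_1$, $|\beta_p|_{u_1}\le4g$ and $|\beta_p|\le6h$. So for $q\in H^*$, (3) implies

$$A/K^2\le|\beta_q|_{u_1}+5g\le6s_1(q),\qquad B/K\le|\beta_q|+7h\le8\big(s_1(q)+s_2(q)\big).$$

Substituting these inequalities in (5) and using $g\le h$, we find

$$J\lesssim\frac{K^2g\Delta|Y|}{A},\qquad J\lesssim\frac{Kh\Delta|Y|}{B}.$$

Take the geometric mean of the two bounds, and use (4) and then (1):

$$\mu_1gh\lesssim\frac{K^{3/2}(gh)^{1/2}\Delta|Y|}{(AB)^{1/2}}\lesssim\frac{K^{3/2}gh\,|Y|}{(AB)^{1/2}} .$$

Thus $\mu(H,Y)\lesssim K^{3/2}|Y|/(AB)^{1/2}$. Multiplying by $\mu(H,Y)=|H|/|Y|$ and applying Lemma 4 gives

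$$\mu(H,Y)^2\lesssim\frac{K^{3/2}|H|}{(AB)^{1/2}}\lesssim K^{3/2}\operatorname{vol}(H).$$

This is (a). □

**Theorem 3.** *For every fixed $d$ and $\varepsilon>0$, every lonely set $F$ of a linear mobile network in $\mathbb R^d$ satisfies $|F|=O(\operatorname{vol}(F)^{3/2+\varepsilon})$.*

*Proof.* First suppose that $F$ is admissible. We show that

$$|F|\lesssim\operatorname{vol}(F)^{3/2}.\tag{6}$$

Fix $\eta>0$ and put $K=M^\eta$. Since $|F|\le M$ and $\operatorname{vol}(F)\ge1$, we may assume that $M$ is so large that $2d/K\le M^{-\eta/2}$. The set $F$, together with all its occupied sites, is a 1-configuration in an $(M,M)$-cylinder. Its multiplicity is $|F|/\operatorname{vol}(F)$.

Apply Lemma 6 repeatedly until (a) holds. The product $AB$ starts at $M^2$, is always at least 1, and shrinks by a factor of at least $M^{\eta/2}$ each time (b) is used. So (b) is used at most $4/\eta$ times. In particular, $\lambda$ stays above a positive constant that depends only on $\eta$. The final configuration $(H,Y)$ has $H\subseteq F$ and satisfies

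$$\big(|F|/\operatorname{vol}(F)\big)^2\lesssim\mu(H,Y)^2\lesssim M^{3\eta/2}\operatorname{vol}(F),$$

with constants depending on $\eta$. As $\eta$ is arbitrary, (6) follows.

Now let $F$ be any lonely set, with $N\ge1$ nodes. Join $p$ and $q$ if $\|p-q\|\le N^2+1$, and let $F_1,F_2,\dots$ be the connected components. Each is admissible with $M=2N^3$.

If two nodes from different components ever share a cell, their relative speed is at least $N^2$. They therefore share cells for a total time of at most $2/N^2$. Adding over all such pairs gives

$$\sum_i\operatorname{vol}(F_i)\le\operatorname{vol}(F)+1\le2\operatorname{vol}(F).$$

By (6), for every $\eta>0$ there is a constant $C_\eta$ such that

$$N\le C_\eta N^{\eta}\sum_i\operatorname{vol}(F_i)^{3/2}\le C_\eta N^\eta\big(2\operatorname{vol}(F)\big)^{3/2}.$$

Choosing $\eta$ small enough proves the theorem. □

### 5.3 Size of the Permanent Dominating Set

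**Theorem 4.** *Fix $d$ and $\varepsilon>0$. Let $G$ be a linear mobile network in $\mathbb R^d$ with $n$ nodes, and let $k=k(G)$. MobilePDS returns a permanent dominating set of size $O(k^{3/2+\varepsilon})$ in $O(nk^2)+k^{O(1)}$ time. The exponent $3/2$ cannot be lowered for any $d\ge1$.*

*Proof.* Let $F$ be a lonely set of the network $G'$ in Algorithm 1, which has range $1/2$. Multiply all coordinates by 2, so that $F$ is lonely for range 1. At time $t$ its nodes lie in $\gamma(G_t)$ balls of radius 2, and each ball meets $O(1)$ cells. Hence $\operatorname{vol}(F)=O(k)$.

Theorem 3 gives $\iota(G')=O(k^{3/2+\varepsilon/2})$, and Theorem 2 then gives the size and the running time. The last assertion follows from Theorem 1. □

The same conclusion holds when the network is observed at equally spaced timesteps that are fine enough to follow the motion.

**Corollary 1.** *Fix $d$ and $\varepsilon>0$. Suppose that nodes with range 1 move with constant velocities in $\mathbb R^d$, each by distance at most 1 per timestep, and let $k=\frac1\tau\sum_{j=1}^\tau\gamma(G_j)$. Then the evolving graph $G_1,\dots,G_\tau$ has a permanent dominating set of size $O(k^{3/2+\varepsilon})$. The exponent $3/2$ cannot be lowered.*

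*Proof.* For $t\in[j,j+1]$, all nodes lie in $\gamma(G_j)$ balls of radius 2. Taking one node from each occupied cell shows that $\gamma(G_t)=O(\gamma(G_j))$. Apply Theorem 4 to the time interval $[1,\tau+1]$.

For the lower bound, observe the network of Theorem 1 at equally spaced timesteps, including both ends of its time interval, so close that every node moves by at most 1 per step. Each node is at distance at least 3 from all others at some time. At the nearest timestep this distance is at least 2, so the node is isolated there. □

## 6 Conclusion

We have determined the worst-case exponent that relates permanent to evolving domination for nodes with constant velocities and a common range. In every fixed dimension, an average domination number of $k$ guarantees a permanent dominating set of size $k^{3/2+o(1)}$, and some networks need $k^{3/2-o(1)}$ nodes. The upper bound follows from a volume estimate for lonely sets and is attained by a greedy algorithm.

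Our proof does not determine the lower-order factor. It also leaves open whether the exponent stays $3/2$ when domination is assumed and required only at an arbitrary finite set of times, with no bound on the speeds.
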